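# Mean-Field Sharing with Local Recall Is as Hard as General Team Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-state teams of homogeneous subsystems with exchangeable costs, in which each controller observes its local state and the mean field. Arabneydi and Mahajan solved this problem by a dynamic program of size polynomial in the number of controllers. They imposed two restrictions: the control laws are identical, and past local states are forgotten. We determine the worst-case complexity when these restrictions are lifted.

With perfect recall, mean-field sharing is universal. Every finite decentralized control problem with a finite horizon can be embedded, with the same optimal cost, in a mean-field sharing team whose subsystems are coupled only through the cost. Consequently, the problem is NEXP-complete for fixed state and action spaces, whether or not the laws are identical. With non-identical laws and no recall, it is solvable in polynomial time for two controllers and is PSPACE-complete for three.

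For the average cost, we construct one fixed model whose dynamics depend discontinuously on the mean field. If the laws may differ, or may recall one past state, its optimal cost cannot be computed from the number of controllers, even approximately.

## I. Introduction

### A. Motivation

Finite-horizon team problems are NEXP-complete in general [3], and much of team theory is a search for information structures that avoid this complexity. A prominent candidate for large populations is *mean-field sharing*, introduced by Arabneydi and Mahajan [1]. Using the common information approach [2], they proved that the mean field is an information state when all controllers use the same law and do not recall past local states. They also showed that requiring identical laws can be costly.

There are reasons to hope that these restrictions are inessential. In the linear quadratic model, mean-field sharing attains the centralized optimum exactly [4]. For continuous models with finite-horizon or discounted cost, identical randomized laws are asymptotically optimal as the population grows [5]. The centralized problem is itself a Markov decision process on the mean field [6], [7]. Related work studies symmetric strategies under other information structures [8] and counting representations of symmetric decentralized problems [9].

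These results leave open whether the tractability found in [1] comes from the information structure or from the two restrictions. We show that it comes from the restrictions. We know of no earlier complexity lower bound for mean-field sharing.

The remainder of this section states the model and our contributions. Section II proves universality, Section III treats the average cost, and Section IV gives a hard example with three controllers. Longer proofs are in the appendices.

### B. Notation

Random variables are upper case, $X_{a:b}$ stands for $(X_a,\dots,X_b)$, and bold letters denote vectors indexed by the subsystems. We write $\mathbb 1(\cdot)$ for an indicator and $\mathbb N=\{1,2,\dots\}$. In constructions, a local state is called a *cell*, and the subsystems in that state are its *occupants*.

### C. Problem Formulation

There are $n$ subsystems. Subsystem $i$ has state $X^i_t\in\mathcal X$ and action $U^i_t\in\mathcal U$, where both sets are finite. The mean field is $Z_t=\frac1n\sum_i\delta_{X^i_t}$.

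*1) System dynamics:* The initial states are i.i.d. Given the past, the subsystems move independently according to
$$X^i_{t+1}\sim P_t(\cdot\mid X^i_t,U^i_t,Z_t).$$
The dynamics are *uncoupled* if $P_t$ does not depend on $Z_t$.

*2) Information structure:* For $d\in\{0,1,\infty\}$, let $\mathcal G_d$ be the class of strategies
$$U^i_t=g^i_t\big(Z_{1:t},\,X^i_{\max(1,t-d):t}\big).$$
Let $\mathcal I_d\subset\mathcal G_d$ consist of the strategies whose laws do not depend on $i$. The class studied in [1] is $\mathcal I_0$. The class $\mathcal G_\infty$ is mean-field sharing with perfect recall, as in [5].

*3) Cost structure:* The per-step cost $\ell_t(\mathbf X_t,\mathbf U_t)$ is nonnegative. We impose the following throughout, so that hardness cannot come from a cost that distinguishes between subsystems.

**Assumption 1.** The cost is exchangeable: it depends only on the empirical distribution of the pairs $(X^i_t,U^i_t)$.

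The total and average costs of a strategy are
$$J(\mathbf g)=\mathbb E^{\mathbf g}\sum_{t=1}^T\ell_t(\mathbf X_t,\mathbf U_t),\qquad \bar J(\mathbf g)=\limsup_{T\to\infty}\frac1T\,\mathbb E^{\mathbf g}\sum_{t=1}^T\ell_t(\mathbf X_t,\mathbf U_t).$$

*4) Optimization problem:*

**Problem 1.** For a class $\mathcal C$ of strategies, find $J^*(\mathcal C)=\inf_{\mathbf g\in\mathcal C}J(\mathbf g)$.

We define $\bar J^*(\mathcal C)$ in the same way. In complexity statements, $\mathcal X$ and $\mathcal U$ are fixed, $n$ and $T$ are given in unary, and the data are explicit tables of rationals. These tables have polynomially many entries. The decision version asks whether $J^*(\mathcal C)$ is at most a given rational threshold.

### D. Salient Features of the Model

Problem 1 is solvable in polynomial time for $\mathcal I_0$ by the dynamic program of [1]. It is also solvable in polynomial time for a centralized controller, which chooses a table of state-action counts [6]. Every class above lies between these two easy extremes.

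The usual hardness proofs [3], [10], [11] rely on a plant that hides its state. Here the plant cannot do so, because anything stored in a subsystem appears in $Z_t$. The only unknown is which subsystem occupies which cell, and neither the dynamics nor the cost depends on that. The following example shows why it nevertheless matters.

*Example:* Three subsystems occupy distinct cells. A uniformly chosen one moves to a cell $\mathsf e$, and the other two move to a common cell $\mathsf q$. The occupants of $\mathsf q$ must then announce different elements of $\{0,1,2\}$.

Subsystem $i$ does not know who its companion is, so it announces some fixed $\pi(i)$. The requirement is always met only if $\pi$ is a bijection. The element that is *not* announced is then uniformly distributed. Thus the cost can read a random variable that is absent from the mean field and that the team cannot bias.

### E. Contributions

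1. We embed every finite team problem with a finite horizon in a mean-field sharing problem with perfect recall and uncoupled dynamics (Theorem 1).

2. We obtain the complexity of Problem 1 for suitable fixed $\mathcal X$ and $\mathcal U$ (Corollary 1 and Theorem 3):

| | Identical laws | Arbitrary laws |
|---|---|---|
| No recall | Polynomial time [1] | PSPACE-complete |
| Perfect recall | NEXP-complete | NEXP-complete |

3. With perfect recall and coupled dynamics, we show that additive approximation is also intractable, unless EXP = NEXP (Corollary 2).

4. We give a fixed model with discontinuous coupling whose optimal average cost cannot be approximated as a function of $n$, already for $\mathcal G_0$ and $\mathcal I_1$ (Theorem 2).

Several ingredients are borrowed. Hiding data in the arrangement of a public multiset is the principle of card-based cryptography [12]. Replacing observations by independent signals and reweighting is Witsenhausen's static reduction [13]. The tiling argument follows [3], and finite-state verifiers with two provers appear in [14]. Lemma 4 is a version of the equality test of Freivalds [15] and Condon and Lipton [16]. The new ingredient is a hidden register, built from the controllers themselves, whose value they cannot misreport without risk of detection.

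## II. Main Results

The embedding is built in two steps.

*Step 1:* We store a hidden Markov chain in the identities of the subsystems and show that the team must report it truthfully.

*Step 2:* We attach decision makers to this chain, so that each learns only its own observations.

### A. Step 1: A Hidden Register

Let $\mathcal S$ be a finite set, $\Omega=\mathcal S\times\{0,1,2,3\}$ and $m=|\Omega|$. For $v\in\Omega$, let $[v]$ be its first component. The register consists of a *pile* $\mathsf p$ and, for each $v\in\Omega$, a *seat* $\mathsf w_v$ and a *slot* $\mathsf c_v$. The pile has $m-1$ occupants and each seat has one. An update consists of a report and a draw, made in the same time step.

*Report.* Each occupant of the pile chooses a name $v\in\Omega$ and moves to $\mathsf c_v$. Each occupant of a seat answers yes or no and leaves the register. The report is *consistent with value* $\hat v$ if the chosen names are exactly the elements of $\Omega\setminus\{\hat v\}$ and the only yes comes from $\mathsf w_{\hat v}$.

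*Draw.* Let $W:\Omega\times\mathcal S\to[0,1]$. Another $2m$ subsystems hold roles $F_v$ and $D_v$, $v\in\Omega$, and move independently:

- $F_v$ moves to $\mathsf p$ or to $\mathsf w_v$, with probability $1/2$ each.
- $D_v$ moves to $\mathsf w_v$ with probability $1/2$, to each slot $\mathsf c_a$ with probability $W(a,[v])/(2m)$, and otherwise to a cell $\bot$.

No other subsystem enters or remains in the register. The draw *succeeds* if afterwards the pile has $m-1$ occupants and every seat and slot has one.

**Lemma 1.** Suppose the report is consistent with value $\hat v$. Then success is the disjoint union of the events
$$E_v=\{F_v\to\mathsf w_v,\ \ D_v\to\mathsf c_{\hat v},\ \ F_a\to\mathsf p\text{ and }D_a\to\mathsf w_a\text{ for all }a\ne v\},\qquad v\in\Omega,$$
and $\mathbb P(E_v)=4^{-m}\,W(\hat v,[v])/m$.

*Proof:* Only the $F_a$ can enter the pile, so exactly one of them, say $F_v$, takes a seat. Every other seat $\mathsf w_a$ must be taken by $D_a$. The report leaves only $\mathsf c_{\hat v}$ empty, and $D_v$ must fill it. The probability is $2^{-m}\cdot2^{-(m-1)}\cdot W(\hat v,[v])/(2m)$. ∎

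On $E_v$ we say that the register *holds* $v$. All the events $E_v$ produce the same mean field.

**Lemma 2.** Fix a strategy in $\mathcal G_\infty$ and $s\in\mathcal S$. Consider four realizations that coincide before a draw, have the four outcomes $E_v$ with $[v]=s$, and share the same mean fields up to the next report. Suppose the occupants of the pile and seats stay in place until that report. If all four reports are consistent, then the report following $E_v$ has value $v$.

*Proof:* Subsystem $F_a$ has the same information in all the realizations with $v\neq a$, so it chooses the same name $\pi(a)$ in each. Likewise, $D_a$ gives the same answer in each of them. Any two of the $F_a$ share the pile in at least one of the four realizations. Hence $\pi$ is a permutation of $\Omega$, and the report following $E_v$ has value $\pi(v)$.

Suppose $\pi(v)=a\ne v$. Then $D_a$ answers yes after $E_v$. Choose $v'\notin\{v,a\}$ with $[v']=s$. Then $D_a$ also answers yes after $E_{v'}$, so $\pi(v')=a$. This contradicts injectivity. ∎

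### B. Step 2: Embedding an Arbitrary Team

A *team in binary form* has $r$ controllers, a finite state set $\mathcal S$, an initial state $S_1=s_1$, and rounds $k=1,\dots,K$. Round $k$ belongs to a controller $j_k$ and produces a bit $B_k$.

- In an *observation round*, $B_k=h_k(S_k)$, and only controller $j_k$ sees it.
- In an *action round*, controller $j_k$ chooses $B_k$ as a function of its past observations.

Then $S_{k+1}\sim Q_k(\cdot\mid S_k,B_k)$. A strategy $\gamma$ has cost $V(\gamma)=\mathbb E^\gamma\sum_kC_k(S_k)$, where $C_k\ge0$. Let $V^*=\min_\gamma V(\gamma)$.

Every finite decentralized POMDP with a finite horizon and nonnegative costs can be written in this form. Add buffers for the joint observation and joint action to the state, and read or fill them one bit at a time. Rounds with constant $h_k$ carry the initial draw, the cost and the original transition. For fixed $r$, the increase in size is polynomial.

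Given such a team, we construct a mean-field sharing system. For $v=(s,\rho)\in\Omega$, set $\beta_k(v)=h_k(s)$ in an observation round and $\beta_k(v)=\rho\bmod2$ in an action round.

*Cells.* Besides the register and $\bot$, there are:

- a reservoir, in which all subsystems start, and a trash cell;
- offices $\mathsf o_1,\dots,\mathsf o_r$;
- cells $\mathsf f_v,\mathsf d_v$, whose occupants take the roles $F_v,D_v$;
- aide cells $\mathsf a_0,\mathsf a_1,\mathsf a_2$, desks $\mathsf e_0,\mathsf e_1$, and a cell $\mathsf q$;
- comparison cells $\mathsf y_0,\mathsf y_1,\mathsf y_2$.

Take $n=r+2m(K+1)+3K$ and $T=2K+2$. A subsystem for which no move is specified stays where it is. No subsystem has more than $m$ options, so $m$ actions suffice, mapped onto the options by fixed surjections.

*Script.* The requirements below prescribe one mean field $z_t^*$ for each time, with $z^*_t(\bot)=0$. The system is *on script* if $Z_t=z_t^*$. Otherwise every subsystem moves to $\bot$, and the system stays off script forever.

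*Supply.* To supply a list of cells, each occupant of the reservoir moves uniformly among those cells and the reservoir. The script requires one arrival in each listed cell.

*Opening.* At time 1, supply the offices and all $\mathsf f_v,\mathsf d_v$. At time 2, supply the aides of round 1 and make a draw without a report. This draw uses $W(a,s)=\mathbb 1(a=v_0,\ s=s_1)$, where $v_0=(s_1,0)$. The script requires success, except that the slots other than $\mathsf c_{v_0}$ are empty. As in Lemma 1, the outcomes are the $E_v$ with $[v]=s_1$, each of probability $4^{-m}/m$.

*Time $2k+1$: the deal.* Supply all $\mathsf f_v,\mathsf d_v$, and move the occupants of slots and comparison cells to the trash.

- An observation round has three aides. The occupant of $\mathsf o_{j_k}$ moves to a uniformly random desk. The aide in $\mathsf a_i$ moves to $\mathsf q$ with probability $1/2$. Otherwise it moves to $\mathsf e_1$ if $i=0$, and to $\mathsf e_0$ if $i\in\{1,2\}$.
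- An action round has one aide, in $\mathsf a_0$. The occupant of $\mathsf o_{j_k}$ chooses a desk, and the aide moves to a uniformly random desk.

In both cases the script requires one occupant at each desk.

*Time $2k+2$: the comparison.* Supply the aides of the next round, if there is one. Update the register with
$$W(a,s)=Q_k\big(s\mid[a],\beta_k(a)\big).$$
The other moves are as follows.

- The occupant of $\mathsf w_a$ moves to $\mathsf y_{\beta_k(a)}$ if it answers yes, and to the trash otherwise.
- Each desk occupant chooses either to go to $\mathsf o_{j_k}$ or to exit. In an observation round it exits to the trash. In an action round it exits to its choice of $\mathsf y_0$ or $\mathsf y_1$.
- Each occupant of $\mathsf q$ chooses one of $\mathsf y_0,\mathsf y_1,\mathsf y_2$.

The script requires a successful draw, one occupant in $\mathsf o_{j_k}$, and one occupant in each comparison cell in use. All three are in use in an observation round, and only $\mathsf y_0,\mathsf y_1$ in an action round.

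The joint action at a comparison is *legal* if the report is consistent, exactly one desk occupant exits, and the occupants of $\mathsf q$ (if any) choose different cells. A strategy is legal if it almost surely takes no illegal joint action on script. A *schedule* $\sigma$ specifies which subsystem arrives in each supplied cell at each time.

**Lemma 3.** There are constants $\kappa_k>0$, independent of the strategy, with the following properties.

1. For each legal $\mathbf g\in\mathcal G_\infty$, there are strategies $\gamma^\sigma$ of the given team such that, for all $k$ and $s$,
$$\mathbb P^{\mathbf g}\big(Z_{2k+2}=z^*_{2k+2},\ [\hat v_k]=s\big)=\kappa_k\,\operatorname*{avg}_\sigma\,\mathbb P^{\gamma^\sigma}(S_k=s).$$
Here $\hat v_k$ is the value reported in round $k$, and the average is uniform over schedules.
2. For each strategy $\gamma$ of the given team, some legal $\mathbf g\in\mathcal I_\infty$ satisfies this identity with $\gamma^\sigma=\gamma$ for all $\sigma$.

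*Proof outline:* Reports are truthful by Lemma 2. The comparison keeps the system on script only if the register and controller $j_k$ agree on $B_k$. No subsystem that has met the register returns to an office, so nothing else leaks. Appendix A gives the details. ∎

**Theorem 1.** For every team in binary form, there is a mean-field sharing problem with uncoupled dynamics, exchangeable costs,
$$|\mathcal X|=16|\mathcal S|+r+13,\quad|\mathcal U|=8|\mathcal S|,\quad n=O(r+K|\mathcal S|),\quad T=2K+2,$$
such that
$$J^*(\mathcal I_\infty)=J^*(\mathcal G_\infty)=V^*.$$
An optimal strategy of either problem yields an optimal strategy of the other. For rational data, the construction takes polynomial time.

*Proof:* Let $\delta$ be the smallest positive transition probability above, and put $M=\delta^{-nT}(1+\sum_k\max C_k)$. On script at time $2k+2$, charge $C_k([\hat v_k])/\kappa_k$ for a legal joint action and $M$ for an illegal one. All other costs are zero. These costs are exchangeable.

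Every possible realization has probability at least $\delta^{nT}$. Hence a strategy that is not legal costs more than $V^*$. By Lemma 3, a legal strategy costs $\operatorname{avg}_\sigma V(\gamma^\sigma)\ge V^*$, and some strategy in $\mathcal I_\infty$ costs exactly $V^*$. If $\mathbf g$ is optimal, then so is every $\gamma^\sigma$.

It remains to uncouple the dynamics. Add a binary flag to each action. Flag 1 sends the subsystem to $\bot$, and flag 0 makes it follow the on-script rule. Charge $M$ whenever some flag differs from $\mathbb 1(Z_t\neq z_t^*)$. Each controller can set its flag correctly, and any strategy that fails to do so with positive probability costs more than $V^*$. With correct flags, the system behaves as before. ∎

The next two results are proved in Appendix B.

**Corollary 1.** There are fixed $\mathcal X$ and $\mathcal U$ for which Problem 1 is NEXP-complete, both for $\mathcal I_\infty$ and for $\mathcal G_\infty$. Hardness holds with uncoupled dynamics and threshold zero.

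**Corollary 2.** There are fixed $\mathcal X$ and $\mathcal U$ such that the following holds for both classes and every $\varepsilon\in(0,1)$. Consider problems with coupled dynamics and per-step costs in $\{0,1\}$. Unless EXP = NEXP, no polynomial-time algorithm distinguishes $J^*=0$ from $J^*\ge(1-\varepsilon)T$.

*Remark 1:* Since P ≠ NEXP, Corollary 1 unconditionally excludes an exact algorithm that runs in polynomial time. It also excludes polynomial-time approximation within any multiplicative factor.

*Remark 2:* In Theorem 1 the probability of staying on script is exponentially small, and the costs are correspondingly large, though they have polynomially many digits. Corollary 2 and Theorem 2 use costs in $[0,1]$.

## III. Generalization to the Average Cost

Over an infinite horizon, a fixed set of subsystems can operate the register repeatedly. Perfect recall is not needed for this.

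We use a theorem of Conway [17]. There are $q\in\mathbb N$ and positive rationals $\alpha_0,\dots,\alpha_{q-1}$ such that $\varphi(x)=\alpha_{x\bmod q}\,x$ maps $\mathbb N$ into $\mathbb N$ and the set
$$H=\{x\in\mathbb N:\varphi^l(x)=1\text{ for some }l\ge0\}$$
is undecidable.

**Lemma 4.** Let $\varepsilon\in(0,1)$ be rational. There are a finite set $\mathcal S$ with distinct elements $s_1,\mathrm{acc},\mathrm{rej}$, a finite alphabet $\Lambda$ with letters $\iota$ and $\dashv$, and rational matrices $W_\lambda\in[0,1]^{\mathcal S\times\mathcal S}$, $\lambda\in\Lambda$, with the following properties. For a word $w=\lambda_1\cdots\lambda_L$, let $A(w)$ and $R(w)$ be the $(s_1,\mathrm{acc})$ and $(s_1,\mathrm{rej})$ entries of $W_{\lambda_1}\cdots W_{\lambda_L}$. Call $w$ an *$x$-word* if it begins with $x$ copies of $\iota$ and contains no other $\iota$.

1. The rows acc and rej are zero. Moreover, $A(w)=R(w)=0$ unless $\dashv$ occurs in $w$ exactly once, at the end.
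2. If $x\in H$, some $x$-word has $R(w)=\varepsilon A(w)>0$.
3. If $x\notin H$, every $x$-word has $A(w)\le\varepsilon R(w)$.

The proof is in Appendix C.

**Theorem 2.** For every $\varepsilon\in(0,1/2)$, there are an integer $n_0$ and a time-invariant model with finite $\mathcal X$ and $\mathcal U$ as follows. Its kernel is rational and depends on $Z_t$ only through the occupation numbers $nZ_t(\cdot)$ truncated at a constant. Its cost is $1-Z_t(\mathsf{good})$ for a state $\mathsf{good}$. For every $n>n_0$:

1. If $n-n_0\in H$, then $\bar J^*(\mathcal G_0)\le\varepsilon$ and $\bar J^*(\mathcal I_1)\le\varepsilon$.
2. If $n-n_0\notin H$, then $\bar J^*(\mathcal G_\infty)\ge1-\varepsilon$.
3. In either case, $\bar J^*(\mathcal I_0)\ge1-\varepsilon$.

*Proof outline:* The system runs repeated trials. In each trial, one controller spells an $(n-n_0)$-word and the register applies the matrices $W_\lambda$. The value acc leads to absorption in $\mathsf{good}$, and rej to absorption in $\mathsf{bad}$. Random audits, together with Lemma 2, make a false report much more likely to lead to $\mathsf{bad}$ than to $\mathsf{good}$. Appendix D gives the details. ∎

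**Corollary 3.** In this model, let $\mathcal C$ be any of $\mathcal G_0,\mathcal I_1,\mathcal I_\infty,\mathcal G_\infty$. No algorithm, given $n$, approximates $\bar J^*(\mathcal C)$ with error less than $1/2-\varepsilon$.

*Proof:* Comparing the output with $1/2$ would decide $H$. ∎

## IV. An Example

We return to a finite horizon and consider $\mathcal G_0$. This is the model of [1] without the requirement of identical laws.

**Theorem 3.** For $\mathcal G_0$, Problem 1 is in PSPACE. It is solvable in polynomial time if $n=2$. It is PSPACE-complete if $n=3$, already with six states, four actions and uncoupled dynamics.

*Proof: Upper bounds.* A strategy assigns $n$ maps $\mathcal X\to\mathcal U$ to each mean-field history. Search the tree of these choices and histories depth first, minimizing over choices and summing over the next mean field. The probability-weighted cost at a node is a sum over state trajectories of rationals with a common denominator of polynomial length. The search therefore uses polynomial space.

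If $n=2$, each controller recovers the other's state from $(Z_t,X^i_t)$. Hence $\mathcal G_0$ contains an optimal centralized Markov strategy.

*A hard game.* Integers $a_1,\dots,a_L\ge0$ are given in binary. Signs $\sigma_1,\dots,\sigma_L\in\{\pm1\}$ are chosen in order, each by a designated party, either the player or the adversary. The player wins if $\Sigma:=\sum_k\sigma_ka_k=0$.

In the subset-sum game, the parties alternately pick one of two given numbers, and the player must hit a target sum. Deciding the winner is PSPACE-complete [18, Lemma 2]. Writing a choice between $b$ and $b'$ as $(b+b'\pm|b-b'|)/2$ turns it into a signed sum with an integer target. Prepend an adversary turn whose number is the absolute value of this target. By symmetry under reversal of all signs, the target may then be replaced by zero. Finally, prepend adversary turns with number zero until there are at least two of them and $6$ divides $L$.

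*The system.* Three cells $0,1,2$ form a ring. A subsystem that enters or stays in cell 0 receives a fresh uniform sign as part of its state. With two more cells $\mathsf p$ and $\bot$, there are six states. The actions are $\pm1$, and everyone starts in $\mathsf p$. Put $\bar a=1+\sum_ka_k$ and $\tau=2^{-L}/(12\bar a^2)$.

- At time 1, action $+1$ leads to cell 0, and action $-1$ leads uniformly to cell 1 or 2. A legal joint action has exactly one $+1$. Call the subsystem that plays it *marked*.
- At time $k+1$, for $1\le k\le L$, the occupants of cells 1 and 2 advance one cell with probability $1/2$. The occupant of cell 0 advances with probability $1/2+\tau\sigma_ka_k$. On an adversary turn, $\sigma_k$ is its displayed sign. On a player turn, $\sigma_k$ is its action, and a legal joint action is unanimous.
- At time $L+2$, the occupants of cells 1 and 2 move to $\mathsf p$.
- At time $L+3$, the cost is 1 if $\mathsf p$ has two occupants and they take the same action.

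If some ring cell is empty at one of the times $2,\dots,L+2$, everyone moves to $\bot$ forever. Otherwise the system *survives*. As in Theorem 1, a large penalty excludes illegal joint actions, and a flag uncouples the dynamics. This gives four actions.

*Analysis.* The first step survives with probability $1/2$ and puts the unmarked subsystems in a uniformly random order. Turn $k$ survives only if all three subsystems advance or none does. This has probability $1/4$ for either sign. Given survival, the ring rotates with probability $1/2+\tau\sigma_ka_k$.

After two turns, all six arrangements are possible given the mean-field history. At a player turn, unanimity then forces subsystem $i$ in cell $x$ and subsystem $j$ in cell $y$ to act alike whenever $i\ne j$ and $x\ne y$. These equalities connect all nine pairs. So $\sigma_k$ depends only on the mean-field history, and all six arrangements remain possible.

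Condition on a surviving mean-field history, and let $N$ be the number of rotations. With $\omega=e^{2\pi\mathrm i/3}$ and $\eta=2\sqrt3\,\tau$,
$$\mathbb E\,\omega^{N}=\prod_k\Big(\tfrac{1+\omega}2+\tau\sigma_ka_k(\omega-1)\Big)=2^{-L}\prod_k(1+\mathrm i\eta\sigma_ka_k).$$
Let $\Phi$ be the real part of $\prod_k(1+\mathrm i\eta\sigma_ka_k)$, and let $\Phi_0=1+\frac{\eta^2}2\sum_ka_k^2$. Expanding the product gives $\Phi>0$ and
$$\Big|\Phi-\Phi_0+\tfrac{\eta^2}{2}\Sigma^2\Big|\le(\eta\bar a)^4\le\eta^22^{-L}/8.$$

The marked subsystem ends in cell 0 with probability $(1+2^{1-L}\Phi)/3$. Each unmarked one does so with the smaller probability $(1-2^{-L}\Phi)/3$. At least two of the three subsystems are assigned the same action in $\mathsf p$, and the cost is paid when the third is in cell 0. It is therefore optimal to let one unmarked subsystem differ from the other two. Thus
$$J^*(\mathcal G_0)=\tfrac16\,4^{-L}\big(1-2^{-L}\max\mathbb E\,\Phi\big),$$
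where the maximum is over player strategies against independent uniform signs.

If the player can win, then $\min\mathbb E\,\Sigma^2=0$. Otherwise $\mathbb E\,\Sigma^2\ge2^{-L}$ for every strategy, as one sees by first fixing the displayed signs that are not used as adversary moves. Hence the player wins if and only if $\max\mathbb E\,\Phi\ge\Phi_0-\eta^22^{-L}/4$. This is a rational threshold for $J^*(\mathcal G_0)$. ∎

## V. Conclusion

With perfect recall, mean-field sharing contains every finite team problem with a finite horizon. Each of the two restrictions in [1] is needed for a tractable general solution. Two comments delimit these results.

### A. Randomized Strategies

A strategy with private or common randomization is a mixture of strategies in $\mathcal G_\infty$. The lower bounds on the cost in Theorem 1 and in part 2 of Theorem 2 therefore hold for randomized strategies too.

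### B. Regular Models

Our constructions use zero transition probabilities and data that react to a single subsystem. The model of [1] allows both. The results do not conflict with the limit theorems of [5] and [7], which assume continuity in the mean field. We have not determined the complexity under uniformly positive noise, or the complexity of additive approximation for $\mathcal G_0$ over a finite horizon.

## Appendix A: Proof of Lemma 3

Fix a legal $\mathbf g\in\mathcal G_\infty$. The moves out of the reservoir are uncontrolled and independent of all other noise. Given that the supplies up to some time succeed, their outcome is distributed as the restriction of a uniform schedule. We may therefore fix $\sigma$, omit the supply probabilities, and average at the end.

*Reports are truthful.* Take a possible realization that is on script at time $2k+2$, and let $E_{v_k}$ be the outcome of its last draw. Replace $v_k$ by any other value with the same first component, keeping the comparison, deal and supplies unchanged. By Lemma 1, the new realization has the same probability. All four reports are consistent because $\mathbf g$ is legal. Lemma 2 gives $\hat v_k=v_k$.

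Under a legal joint action, exactly one comparison cell in use is not chosen by an occupant of a desk or of $\mathsf q$. Call it the *vacancy*. The comparison cells match the script if and only if the vacancy is $\mathsf y_{\beta_k(v_k)}$.

*Observation rounds.* The deal has three on-script outcomes, each of probability $1/16$. Label them by the index $I_k\in\{0,1,2\}$ of the aide who reaches a desk.

If aide $i$ is in $\mathsf q$, it has visited only the reservoir, $\mathsf a_i$ and $\mathsf q$. It therefore chooses a cell $\mathsf y_{\pi_k(i)}$ that depends only on $\sigma$. Legality in all three outcomes makes $\pi_k$ a permutation, and the vacancy is $\mathsf y_{\pi_k(I_k)}$. So exactly one outcome passes the comparison:
$$I_k=\pi_k^{-1}\big(h_k([v_k])\big).\tag{1}$$

*Action rounds.* The deal is on script with probability $1/2$, and its outcome is then determined by the choice of the office occupant.

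Let *crew $j$* consist of the first occupant of $\mathsf o_j$ and the aides of controller $j$'s rounds. Only crew $j$ occupies $\mathsf o_j$, and only crew $j$ occupies the desks and $\mathsf q$ during those rounds. A member who moves to a comparison cell or to the trash never returns.

On script, the mean-field history is fixed. By induction, the histories of the remaining members of crew $j$ are functions of $\sigma$ and of the outcomes $I_l$ of controller $j$'s observation rounds. By (1), the index of the vacancy in an action round $k$ is therefore a function of the bits $h_l([v_l])$ of the earlier observation rounds with $j_l=j_k$. Call this function $\gamma_k^\sigma$, and extend it arbitrarily to sequences that do not occur. These functions form a strategy $\gamma^\sigma$ of the given team.

*Probabilities.* By Lemma 1, the probability of being on script at time $2k+2$ with register values $v_{1:k}$ is a constant times
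$$\mathbb 1([v_1]=s_1)\prod_{l<k}Q_l\big([v_{l+1}]\mid[v_l],\beta_l(v_l)\big)\prod_{\substack{l<k\\ l\text{ action round}}}\mathbb 1\big(\beta_l(v_l)=\gamma^\sigma_l\big).$$
The constant is the product of $(4^{-m}/m)^k$, a factor $1/16$ or $1/2$ for each earlier round, and a factor $3/16$ or $1/2$ for round $k$. In each case the first alternative applies to observation rounds.

Now sum over the second components of the $v_l$. Each earlier action round contributes a factor 2, and every other round contributes 4. What remains is the law of $S_{1:k}$ under $\gamma^\sigma$. Let $\kappa_k$ be the product of all these constants and of the probabilities that the supplies so far succeed. It is a rational computable in polynomial time. This proves part 1.

For part 2, let the first occupant of each office always return to it. An aide at a desk always exits. Aide $i$ in $\mathsf q$ chooses $\mathsf y_i$, so $\pi_k$ is the identity. By (1), on any realization that passes an observation round, the office occupant visited desk $\mathsf e_{h_k([v_k])}$. It thus learns the observation.

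In an action round, the office occupant computes the bit $b$ prescribed by $\gamma$ and goes to $\mathsf e_b$. The aide finds itself at $\mathsf e_{1-b}$ and exits to $\mathsf y_{1-b}$, so the vacancy is $\mathsf y_b$.

In the register, $F_v$ chooses the name $v$ when in the pile and answers yes when in a seat, while $D_v$ answers no. Each of these rules depends only on time and the subsystem's own state history. The strategy is thus legal and belongs to $\mathcal I_\infty$. ∎

## Appendix B: Proofs of Corollaries 1 and 2

*Corollary 1.* For membership in NEXP, guess the tables of a strategy and sum its cost over all trajectories. Both steps take exponential time.

For hardness, it suffices by Theorem 1 to show that deciding $V^*=0$ is NEXP-hard for $r=2$ and a fixed $\mathcal S$.

Fix a nondeterministic one-tape machine for an NEXP-complete language. Modify it so that an input $w_1\cdots w_N$ is presented on tape cells $2^1,\dots,2^N$, with an end marker on cell $2^{N+1}$ and blanks elsewhere. It first compacts the input, and it uses time and space less than $2^b$ for some $b$ polynomial in $N$.

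The standard encoding of computations by tiles [19, Sec. 6.1] gives a fixed tile set with fixed horizontal and vertical compatibility relations. The machine accepts if and only if $\{0,\dots,2^b-1\}^2$ has a compatible tiling in which each point $p$ receives a tile from a set $\Theta_p$. The set $\Theta_p$ depends only on which sides of the square contain $p$ and, in the bottom row, on the initial tape symbol.

Let the two controllers observe independent uniform points $p$ and $p'$. The bits are generated and delivered one at a time, alternating between the controllers, with the least significant bits first. Each controller then writes a tile.

A fixed number of state bits suffices to track whether $p'$ equals $p$, $p+(1,0)$ or $p+(0,1)$. The same is true of $\Theta_p$. Indeed, the state records whether each coordinate of $p$ consists entirely of zeros or of ones, and whether the first coordinate has exactly one nonzero bit. When a nonzero bit appears in position $i$, the time-varying kernel loads the initial symbol of tape cell $2^i$ into the state.

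In a last round, charge 1 if any of the following occurs:

- the first tile is not in $\Theta_p$;
- $p'=p$ and the tiles differ;
- $p'$ is the right or upper neighbor of $p$ and the tiles are incompatible.

A strategy has zero cost exactly when both controllers follow the same valid tiling. ∎

*Corollary 2.* Take the resulting mean-field sharing problem before flags are added, and let $T_0$ be its horizon. Call a state-action profile *faulty* at a given time if it has positive cost. Repeat the problem in blocks of length $T_0+1$, with the following changes.

- At each of the first $T_0$ times of a block, if the system is on script, each subsystem follows its old rule with probability $1/2$. Otherwise it moves to a new cell that records its state and action.
- If all $n$ subsystems have just recorded a faulty profile, all move to an absorbing cell $\mathsf{bad}$. Any other configuration containing a record is off script.
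- At the end of a block, all subsystems return to the reservoir, unless they are absorbed.

The new cost is 1 when all subsystems are in $\mathsf{bad}$, and 0 otherwise.

If $V^*=0$, repeating the strategy of Lemma 3 gives cost zero. Suppose $V^*>0$, and fix the entire history before a block. Until someone records, the strategy acts within that block as an element of $\mathcal G_\infty$ for the old problem. It therefore reaches a faulty profile along some possible realization. So the block causes absorption with probability at least $\theta=(\delta/2)^{nT_0}$.

The expected time before absorption is at most $(T_0+1)/\theta$. With $\lceil1/(\theta\varepsilon)\rceil$ blocks, every strategy thus costs at least $(1-\varepsilon)T$. The new instance has size exponential in a polynomial of $N$. A polynomial-time algorithm for it would give NEXP ⊆ EXP. ∎

## Appendix C: Proof of Lemma 4

Let $\Lambda=\{\iota,\#,\dashv\}\cup\{0,\dots,q-1\}$. For $y\in\mathbb N$, let $\langle y\rangle$ consist of $y$ copies of the letter $y\bmod q$ followed by $\#$. Call a word *well formed* if it equals
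$$\iota^x\langle x_1\rangle\cdots\langle x_{N-1}\rangle\dashv$$
for some $N\ge1$ and positive integers $x,x_1,\dots,x_{N-1}$. These words are recognized by a deterministic finite automaton.

Put $x_N=1$, $e_1=x_1-x$, and $e_l=x_l-\varphi(x_{l-1})$ for $2\le l\le N$. Then $x\in H$ if and only if some well-formed $x$-word has all $e_l=0$.

Let $\theta=\lceil2/\varepsilon^2\rceil^q$. Each $q\alpha_i$ is an integer, being a difference of two values of $\varphi$. Hence $\theta^{\alpha_i}$ is rational.

We define a weighted automaton with two branches. Both run the finite automaton and give weight zero to words that are not well formed. The first branch ends in acc with weight $1/\varepsilon$. The second also stores two signs $(\sigma,\sigma')$, with initial weight $1/4$ for each pair, and acts as follows.

- The letter $\iota$ multiplies the weight by $\theta^{-\sigma}$.
- The letter $i$ multiplies it by $\theta^{\sigma-\sigma'\alpha_i}$.
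- The letter $\#$ replaces the pair by $(\sigma',\sigma'')$, with weight $1/2$ for each sign $\sigma''$.
- The letter $\dashv$ multiplies the weight by $\theta^\sigma$ and ends in rej.

A sign sequence $\sigma_1,\sigma_2,\dots$ accumulates the exponent $\sum_{l=1}^N\sigma_le_l$. So a well-formed word has
$$A(w)=1/\varepsilon,\qquad R(w)=\prod_{l=1}^N\frac{\theta^{e_l}+\theta^{-e_l}}2.$$
The product equals 1 if all $e_l=0$, and is at least $\theta/2\ge\varepsilon^{-2}$ otherwise. This gives the three properties.

To obtain a single initial state $s_1$, define its row in $W_\lambda$ as the initial weight vector times $W_\lambda$. Finally, divide all matrices by a common constant to bring their entries into $[0,1]$. This scales $A(w)$ and $R(w)$ equally. ∎

## Appendix D: Proof of Theorem 2

We may assume that $\varepsilon$ is rational. Build the register on the set $\mathcal S$ of Lemma 4, and put
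$$n_0=4m+1,\qquad x=n-n_0,\qquad v_0=(s_1,0),\qquad\eta=\frac{\varepsilon}{8(n_0+1)}.$$

*The model.* Besides the register and $\bot$, the cells are:

- $\mathsf{start}$, in which all subsystems begin, $\mathsf{good}$ and $\mathsf{bad}$;
- $n_0$ lobby cells;
- rest cells $\mathsf b$ and $\mathsf b_v$, $v\in\Omega$;
- chair cells $\mathsf h_\lambda$, $\lambda\in\Lambda$;
- spectator cells $\mathsf{queue}$, $\mathsf{gate}$ and $\mathsf{done}$;
- a record cell for each pair consisting of a non-record cell and an action.

The actions are $\mathrm{Enter}$, $\mathrm{Idle}$, $F_v$, $D_v$, $\mathrm{Name}_v$, $\mathrm{Yes}_v$, $\mathrm{No}_v$ and $\mathrm{Letter}_\lambda$.

A configuration is *opening* if each lobby cell has one occupant and everyone else is in the queue. It is *running with letter* $\lambda$ if all of the following hold:

- the pile has $m-1$ occupants, and each of $\mathsf w_v,\mathsf c_v,\mathsf b_v,\mathsf b,\mathsf h_\lambda$ has one;
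- everyone else is in a spectator cell;
- if $\lambda=\iota$, the gate has one occupant, and if $\lambda\neq\iota$, the gate and queue are empty.

Both kinds are called *live*. Their $n_0$ non-spectators are the *players*.

The players' profile is *legal with value* $\hat v$ if it contains exactly one of each of the following actions: $F_v$ and $D_v$ for all $v$; $\mathrm{Name}_v$ and $\mathrm{No}_v$ for $v\ne\hat v$; $\mathrm{Yes}_{\hat v}$; $\mathrm{Idle}$; and some $\mathrm{Letter}_{\lambda'}$. In an opening configuration we also require $\hat v=v_0$. In a running one we require that names come from the pile, that $\mathrm{Yes}_v$ or $\mathrm{No}_v$ comes from $\mathsf w_v$, and that the letter comes from the chair.

The first applicable rule below governs each transition.

1. If $\mathsf{bad}$ is occupied, or $n_0$ subsystems occupy record cells that display an illegal profile, all move to $\mathsf{bad}$.
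2. If $\mathsf{good}$ is occupied, all move to $\mathsf{good}$.
3. If all are in $\mathsf{start}$, those playing $\mathrm{Enter}$ move uniformly among the lobby cells and the queue. The others move to the queue.
4. In a live configuration, each occupant of the queue moves to the gate with probability $1/2$, and occupants of the gate move to $\mathsf{done}$. Other spectators stay. Each player moves to the record cell of its state and action with probability $1-\eta$. Otherwise it executes its action:
   - $F_v$ and $D_v$ move as in a draw with $W(a,s)=W_\lambda([a],s)$, using the identity matrix at an opening.
   - $\mathrm{Name}_v$ leads to $\mathsf c_v$, $\mathrm{No}_v$ to $\mathsf b_v$, $\mathrm{Idle}$ to $\mathsf b$, $\mathrm{Letter}_{\lambda'}$ to $\mathsf h_{\lambda'}$, and $\mathrm{Enter}$ to $\bot$.
   - $\mathrm{Yes}_v$ leads to $\mathsf{good}$ if $[v]=\mathrm{acc}$, to $\mathsf{bad}$ if $[v]=\mathrm{rej}$, and to $\mathsf b_v$ otherwise.
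5. In any other configuration, all move to $\mathsf{start}$.

These rules use only occupation numbers truncated at $n_0+1$. For every strategy,
$$\bar J=1-\mathbb P(\text{absorption in }\mathsf{good}).$$

*One trial.* A trial begins at an opening configuration, called step 0, and lasts while the configuration is live. Fix a strategy in $\mathcal G_\infty$ and the entire history up to step 0. Let $G$ and $B$ be the conditional probabilities that this trial leads to absorption in $\mathsf{good}$ and in $\mathsf{bad}$.

Call a step *regular* if its profile is legal and its value is the one held by the register. At step 0 we take the held value to be $v_0$.

While all steps are regular, the same subsystem remains in the chair, and its information is determined by the letters it has played. So it spells a deterministic sequence $\lambda_1,\lambda_2,\dots$, where $\lambda_k$ is displayed at step $k$. If it fails to play a letter at some step, extend the sequence arbitrarily.

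Let $\mu_k(v)$ be the probability that step $k$ is reached through regular steps with the register holding $v$. Let $\nu_k(v)$ be the part of this probability on which step $k$ is irregular. By Lemma 1,
$$\mu_0=\delta_{v_0},\qquad\mu_{k+1}=(\mu_k-\nu_k)M_k,\qquad M_k(a,v)=\xi_k\,W_{\lambda_k}([a],[v]).$$
Here $W_{\lambda_0}$ is the identity. The factor $\xi_k$ is $\eta^{n_0}4^{-m}/m$ times the probability that the spectators meet the condition for $\lambda_{k+1}$. It does not depend on $a$ or $v$, and $M_k$ is substochastic.

Put $\mu^*_k=\mu_0M_0\cdots M_{k-1}$ and $\Delta=\sum_{k,v}\nu_k(v)$. Then
$$\mu_k^*-(\mu_k-\nu_k)=\sum_{j\le k}\nu_jM_j\cdots M_{k-1}\tag{2}$$
is nonnegative and has total mass at most $\Delta$.

By part 1 of Lemma 4, there is at most one $k$ for which $\mu_k^*$ gives positive mass to acc or rej. Call these masses $A^*$ and $R^*$, and set both to zero if there is no such $k$. Otherwise they are the same positive multiple of $A(w)$ and $R(w)$, where $w=\lambda_1\cdots\lambda_{k-1}$. This word is an $x$-word. Indeed, each displayed $\iota$ removes exactly one spectator from the queue, and any other letter requires that all $x$ have passed the gate.

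Now group the realizations that reach step $k\geq1$ through regular steps into quadruples that differ only in the second component of the last draw. The four members are equally likely. By Lemma 2, if one of them is irregular at step $k$, then one of them is illegal at step $k$. At step 0, irregular means illegal. Hence, with probability at least $\Delta/4$, there is a first irregular step and it is illegal.

At any step, all players record with probability at least $1-n_0\eta\ge1/2$. The trial then ends without reaching $\mathsf{good}$, and it leads to $\mathsf{bad}$ if the step was illegal. A regular step with value acc leads to $\mathsf{good}$ with probability $\eta$, and one with value rej leads to $\mathsf{bad}$ with probability $\eta$. Together with (2), this gives
$$G\le\eta A^*+n_0\eta\Delta,\qquad B\ge\eta(R^*-\Delta)+\Delta/8.\tag{3}$$

*Part 2.* If $x\notin H$, then $A^*\le\varepsilon R^*$. Since $\varepsilon/8=(n_0+1)\eta$, (3) gives
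$$\varepsilon B\ge\eta A^*+(\varepsilon/8-\eta)\Delta\ge G.$$
Summing over trials, the probability of absorption in $\mathsf{good}$ is at most $\varepsilon$ times that of absorption in $\mathsf{bad}$. So $\bar J\ge1-\varepsilon$.

*Part 3.* Under $\mathcal I_0$, all occupants of the pile act alike, so step 1 is never legal. No regular step then has value acc. Hence $G\le n_0\eta\Delta\le\varepsilon\Delta/8\le\varepsilon B$, and we conclude as in part 2.

*Part 1.* Let $x\in H$. The chair spells the word in part 2 of Lemma 4, followed by copies of $\dashv$. We exhibit strategies whose steps are all regular.

In $\mathcal G_0$, only subsystems $1,\dots,n_0$ play $\mathrm{Enter}$, and subsystem $n_0$ is the chair. The other players form two banks, numbered 0 and 1. The members of each bank carry permanent labels $F_v,D_v$. At step $k$, bank $k\bmod2$ plays its labels. The other bank acts as follows:

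- $F_v$ plays $\mathrm{Name}_v$ in the pile and $\mathrm{Yes}_v$ in a seat.
- $D_v$ plays $\mathrm{No}_v$ in a seat and $\mathrm{Idle}$ in a slot.

At step 0, bank 1 acts as if $E_{v_0}$ had just occurred. The step number is known from $Z_{1:t}$, so no local recall is used.

In $\mathcal I_1$, everyone plays $\mathrm{Enter}$. The $n_0$ actions of a legal opening are assigned to the lobby cells. In a running configuration, the occupants of $\mathsf c_v$, $\mathsf b_v$ and $\mathsf b$ play $F_v$, $D_v$ and $\mathrm{Idle}$, respectively. An occupant of the pile or of a seat infers its last role from its previous cell and reports as above.

For both strategies, $\Delta=0$, $G=\eta A^*>0$ and $B=\eta R^*=\varepsilon G$. Each visit to $\mathsf{start}$ produces an opening with a fixed positive probability, and trials have bounded length. Absorption is therefore certain, and it occurs in $\mathsf{bad}$ with probability $\varepsilon/(1+\varepsilon)$. Thus $\bar J\le\varepsilon$. ∎
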